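\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Lee-Yang theorem for the Ewens-Pitman model,\\ with sharp threshold $\theta=-\alpha^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the number of blocks of an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$. The limiting logarithmic moment-generating function in the Feng-Hoppe large deviation principle does not depend on $\theta$, and its analytic continuation determines a Jordan curve $\cC_\alpha$. We prove that the zeros of the polynomial $\dE[u^{K_n}]$ lie strictly inside $\cC_\alpha$ for every $n\geq1$ if and only if $\theta\geq-\alpha^2$. When $-\alpha<\theta<-\alpha^2$, all but $o(n)$ of the zeros lie outside the curve. In the same range of parameters, we show that the three-parameter Mittag-Leffler function $E^{\theta/\alpha+1}_{\alpha,\theta+1}$ has no zero in the sector $|\arg z|<\pi\alpha/2$ if and only if $\theta\geq-\alpha^2$. The case $\theta=\alpha$ is the pinning model with Sibuya inter-arrival law, whose zeros were located asymptotically by Giacomin and Greenblatt.
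\end{abstract}

\section{Introduction}

Pitman's two-parameter extension \cite{Pit95} of the Ewens sampling formula \cite{Ewe72} is a law on the partitions of $[n]=\{1,\ldots,n\}$. Throughout the paper, $\alpha\in(0,1)$, $\theta>-\alpha$ and $\theta_\alpha=\theta/\alpha$. Write $K_{r,n}$ for the number of blocks of size $r$ and $K_n$ for the total number of blocks. If $\sum_r rk_r=n$ and $k=\sum_r k_r$, the Ewens-Pitman model is defined by
\begin{equation}\label{EPSF}
\dP_{\alpha,\theta}(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)
=n!\,\frac{(\theta_\alpha)^{(k)}}{(\theta)^{(n)}}\prod_{r=1}^n\frac{1}{k_r!}\left(\frac{\alpha(1-\alpha)^{(r-1)}}{r!}\right)^{k_r},
\end{equation}
where $(x)^{(n)}=x(x+1)\cdots(x+n-1)$ and the value at $\theta=0$ is obtained by continuity. A general reference is \cite{Pit06}. We study the polynomial of degree $n$
$$
P_n(u)=\dE_{\alpha,\theta}[u^{K_n}],
$$
or equivalently the moment-generating function $m_n(t)=P_n(e^t)$, for complex arguments. Powers and logarithms are principal unless otherwise stated.

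\subsection{Background}

In the Ewens model, which is the limit $\alpha\to0$, the zeros of $P_n$ are $0,-1/\theta,\ldots,-(n-1)/\theta$. This is another way of saying that $K_n$ is a sum of independent Bernoulli variables. For $\alpha\in(0,1)$ the zeros are neither explicit nor real in general, and $m_n$ has mainly been studied on the real line. The large deviation principle of Feng and Hoppe \cite{FH98} rests on the limit
\begin{equation}\label{FH}
\lim_{n\to\infty}\frac1n\log m_n(t)=L_\alpha(t)=-\log\bigl(1-(1-e^{-t})^{1/\alpha}\bigr),\qquad t>0,
\end{equation}
which is the same for all $\theta$. Precise deviations were recently obtained in \cite{PZ25}. Bercu and Favaro \cite{BF25} expressed $m_n$ as a Gamma mixture of the three-parameter Mittag-Leffler function
\begin{equation}\label{DEFE}
\cE(z)=E^{\theta_\alpha+1}_{\alpha,\theta+1}(z)=\sum_{j=0}^\infty\frac{(\theta_\alpha+1)^{(j)}z^j}{j!\,\Gamma(\alpha j+\theta+1)}.
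\end{equation}
For $\theta=0$ they deduced an exact decomposition
\begin{equation}\label{BF}
m_n(t)=\frac1\alpha\, e^{nL_\alpha(t)}-R_n(t),\qquad t>0,
\end{equation}
with an explicit positive remainder $R_n(t)$.

Since \eqref{BF} is not merely asymptotic, one may ask how far into the complex plane the exponential term prevents $m_n$ from vanishing, for all $n$ at once, and whether the answer depends on $\theta$. There is a natural candidate. Let
$$
\varphi(z)=1-(1-z)^\alpha
$$
be the generating function of the Sibuya distribution. It is injective on $\dC\setminus(1,\infty)$, and for $t>0$ the relation $\zeta=e^{-L_\alpha(t)}$ is equivalent to $e^t=1/\varphi(\zeta)$. Hence the continuation of $e^{nL_\alpha(t)}$ grows with $n$ when $e^t$ belongs to $\{1/\varphi(\zeta):0<|\zeta|<1\}$. This set is the exterior of the Jordan curve
$$
\cC_\alpha=\left\{\frac{1}{\varphi(\zeta)}\;:\;|\zeta|=1\right\}.
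$$
The curve meets the real axis at $-1/(2^\alpha-1)$ and at $1$, where it has a corner of exterior angle $\pi\alpha$.

This curve is known from the study of partition function zeros initiated by Lee and Yang \cite{LY52}. Indeed, when $\theta=\alpha$, formula \eqref{GF} below shows that $m_n$ is proportional to the partition function of the homogeneous pinning model with Sibuya inter-arrival law. In our notation, Theorems 1.7 and 1.9 of \cite{GG22} read as follows.

\begin{thm}[Giacomin-Greenblatt]\label{T-GG}
Let $\alpha\in(0,1)$ and $\theta=\alpha$. The empirical distribution of the zeros of $P_n(u)/u$ converges to a probability measure with support $\cC_\alpha$. For every $\varepsilon>0$, all these zeros are within distance $\varepsilon$ of $\cC_\alpha$ when $n$ is large enough.
\end{thm}

The case $\theta=\alpha=1/2$ corresponds to adsorbing Dyck paths and was treated in \cite{BJ18}, while limiting curves for more general weights are derived in \cite{BJK24}. For $\alpha=1/2$, the polynomial $P_n(u)/u$ is proportional to ${}_2F_1(1-n,2\theta+1;2-2n;2u)$, whose real zeros and limiting curve were studied in \cite{DM01}. These descriptions of the complex zeros are asymptotic. They do not say on which side of $\cC_\alpha$ the zeros of a given $P_n$ lie.

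\subsection{Our contribution}

We answer the question above for all parameters. Although $\theta$ plays no role in \eqref{FH} or in the definition of $\cC_\alpha$, it decides whether the exterior of the curve is free of zeros. The change occurs in the interior of the admissible range $\theta>-\alpha$.

\begin{thm}\label{T-LY}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $n\geq1$, all the zeros of $P_n$ lie strictly inside $\cC_\alpha$.
\item[(ii)] $\theta\geq-\alpha^2$.
\end{itemize}
\end{thm}

In particular, the partition function of the Sibuya pinning model does not vanish, at any size, in the closure of the complex localized region of \cite{GG22}. We have not found even this special case in the literature.

The main work is to prove that (ii) implies (i). For $\theta>0$ we construct an indefinite quadratic form which increases with $n$, and which could not be positive at a zero of $P_n$. For $-\alpha^2\leq\theta<0$ we replace \eqref{BF} by an exact decomposition into two integrals, and we show that the first one has the larger modulus along $\cC_\alpha$.

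The converse is part of the next result. It also shows that the interior of $\cC_\alpha$ cannot be replaced in (i) by a subdomain whose closure misses a point of the curve, and that below the threshold (i) fails for almost all the zeros. Its proof uses singularity analysis, as does \cite{GG22} for $\theta=\alpha$.

\begin{thm}\label{T-AS}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $\eta\in(0,\pi)$. For $n$ large enough, $P_n$ has distinct zeros $1/\varphi(\zeta_{n,k})$, indexed by the integers $k$ such that $\eta\leq2\pi k/n\leq2\pi-\eta$, which satisfy, uniformly in $k$,
\begin{equation}\label{ZNK}
\zeta_{n,k}=\exp\left(\frac{2\pi ik}{n}+\frac{\theta+\alpha^2}{\alpha}\,\frac{\log n}{n}+O\Big(\frac1n\Big)\right).
\end{equation}
If $\theta=-\alpha^2$, then $n\log|\zeta_{n,k}|\to(1-\alpha)\log(1/\alpha)$ uniformly in $k$. For every $\theta>-\alpha$, the empirical distribution of the zeros of $P_n$ converges weakly to the image under $1/\varphi$ of the uniform law on the unit circle. If $\theta<-\alpha^2$, then $n-o(n)$ zeros lie strictly outside $\cC_\alpha$.
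\end{thm}

Rescaling at the corner of $\cC_\alpha$ leads to the function \eqref{DEFE}. Up to the factor $\Gamma(\theta+1)$, it is the moment-generating function of the $\alpha$-diversity $\lim n^{-\alpha}K_n$ \cite[Chapter 3]{Pit06}.

\begin{thm}\label{T-ML}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. In the sector $|\arg z|<\pi\alpha/2$, the function $E^{\theta_\alpha+1}_{\alpha,\theta+1}$ has no zero if $\theta\geq-\alpha^2$, and infinitely many zeros if $\theta<-\alpha^2$.
\end{thm}

For $\theta=0$ and $\theta=\alpha$ this function reduces to $E_\alpha$ and $E_{\alpha,\alpha}/\alpha$. The zeros of two-parameter Mittag-Leffler functions have been studied extensively \cite{OP97,PS13}, and we claim no novelty for Theorem \ref{T-ML} in these two cases.

\subsection{Organization of the paper}

Section \ref{sec2} gives exact formulas for $P_n$ in the complex plane, together with the comparison inequality needed for negative $\theta$. Theorem \ref{T-LY} is proved in Section \ref{sec3}, Theorem \ref{T-AS} in Section \ref{sec4}, and Theorem \ref{T-ML} in Section \ref{sec5}. Section \ref{sec6} discusses related problems.

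\section{On the moment-generating function of $K_n$ in the complex plane}\label{sec2}

The coefficient of $z^r$ in $\varphi(z)$ is $\alpha(1-\alpha)^{(r-1)}/r!$. Summing \eqref{EPSF} therefore gives, for $u\in\dC$ and small $z$,
\begin{equation}\label{GF}
1+\sum_{n=1}^\infty\frac{(\theta)^{(n)}}{n!}P_n(u)z^n=\bigl(1-u\varphi(z)\bigr)^{-\theta_\alpha}.
\end{equation}
Differentiating in $z$ and dividing by $\theta$, we get
\begin{equation}\label{GFD}
\sum_{n=1}^\infty\frac{(\theta+1)^{(n-1)}}{(n-1)!}P_n(u)z^{n-1}=u(1-z)^{\alpha-1}\bigl(1-u\varphi(z)\bigr)^{-\theta_\alpha-1},
\end{equation}
which also holds for $\theta=0$ by continuity. If $u=1/\varphi(\zeta)$, the right-hand side has a singularity of order $\theta_\alpha+1$ at $z=\zeta$ and one of order $1-\alpha$ at $z=1$. The two orders agree when $\theta=-\alpha^2$, which is the origin of the threshold.

For $\zeta\in\dC\setminus[1,\infty)$ with $\zeta\neq0$, we shall write
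$$
u=\frac{1}{\varphi(\zeta)},\qquad Q_n(\zeta)=P_n(u),\qquad s=\frac{1}{1-\zeta}.
$$
Then $|\zeta|\leq1$ if and only if $\re s\geq1/2$, with equality on the unit circle. For small $z$,
\begin{equation}\label{SVAR}
1-u\varphi(z)=\frac{1-(s(1-z))^\alpha}{1-s^\alpha}.
\end{equation}
We also set
$$
h=\pi\alpha,\qquad\delta=\pi(1-\alpha),
$$
and we define a holomorphic function on $\dC\setminus(-\infty,0]$ by
\begin{equation}\label{DEFTHETA}
\Theta(z)=\frac{\log(1+z^\alpha e^{i\delta})-\log(1+z^\alpha e^{-i\delta})}{2i}
=\frac12\int_{-\delta}^{\delta}\frac{z^\alpha e^{i\psi}}{1+z^\alpha e^{i\psi}}\,d\psi.
\end{equation}
It satisfies $\Theta(z)+\Theta(1/z)=\delta$. For $r>0$ we have $\Theta(r)=\arg(1+r^\alpha e^{i\delta})$, which increases from $0$ to $\delta$.

\subsection{The case $\theta\geq0$}

Let $W$ be a positive random variable with distribution function $\Theta(r)/\delta$. The proof of the first lemma starts from the Laplace transform of the integral representation of $E_\alpha$ on which \eqref{BF} is based; see \cite{GLL02,Sim15}.

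\begin{lem}\label{L-LOG}
Let $0<|\zeta|\leq1$, $\zeta\neq1$, and put $\rho=(s-1)/(s+W)$. Then $|\rho|\leq1$ and, for small $z$,
\begin{equation}\label{LOGDER}
-z\frac{\partial}{\partial z}\log\bigl(1-u\varphi(\zeta z)\bigr)=\sum_{n=1}^\infty\bigl(1-(1-\alpha)\dE[\rho^n]\bigr)z^n.
\end{equation}
In particular, if $\theta=0$, then for all $n\geq1$,
\begin{equation}\label{THETA0}
\alpha\zeta^nQ_n(\zeta)=1-(1-\alpha)\dE[\rho^n].
\end{equation}
\end{lem}

\begin{proof}
Since $\re s\geq1/2$, we have $|s-1|\leq|s|\leq|s+W|$, so that $|\rho|\leq 1$. The function
$$
f(\sigma)=\frac{\alpha\sigma^{\alpha-1}}{\sigma^\alpha-1}-\frac1{\sigma-1}
$$
is holomorphic on $\dC\setminus(-\infty,0]$. It is $O(|\sigma|^{\alpha-1})$ at the origin and $O(1/|\sigma|)$ at infinity, and $\im f(-r+i0)=\Theta'(r)$ for $r>0$. Cauchy's formula on a keyhole contour yields
$$
f(\sigma)=-\frac1\pi\int_0^\infty\frac{\Theta'(r)}{\sigma+r}\,dr=-(1-\alpha)\,\dE\Big[\frac1{\sigma+W}\Big].
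$$
Take $\sigma=s(1-\zeta z)=s-(s-1)z$. By \eqref{SVAR}, the left-hand side of \eqref{LOGDER} equals
$$
(s-1)z\Big(\frac{1}{\sigma-1}+f(\sigma)\Big)=\frac{z}{1-z}-(1-\alpha)\,\dE\Big[\frac{\rho z}{1-\rho z}\Big],
$$
which proves \eqref{LOGDER}. When $\theta=0$, it also equals $\alpha\sum_{n\geq1}\zeta^nQ_n(\zeta)z^n$ by \eqref{GFD}, and \eqref{THETA0} follows.
\end{proof}

Formula \eqref{THETA0} is the continuation of \eqref{BF} to the exterior of $\cC_\alpha$. It shows that the modulus of the remainder never exceeds $1-\alpha$ times that of the main term.

For $\theta>0$, the series \eqref{LOGDER} has to be integrated, multiplied by $\theta_\alpha$ and exponentiated. The next lemma shows that this operation produces no vanishing coefficient. The argument is a discrete relative of the Green transform for linear differential equations \cite{Hil76}, and the form $H_n$ below is modelled on the invariant Hermitian forms of Lauricella functions \cite{DM86}.

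\begin{lem}\label{L-FORM}
Let $\alpha\in(0,1)$, $\gamma>0$, and let $\rho$ be any complex random variable with $|\rho|\leq1$. Define $c_0=1$ and, for $n\geq1$,
\begin{equation}\label{REC}
nc_n=\gamma\sum_{j=1}^n\bigl(1-(1-\alpha)\dE[\rho^j]\bigr)c_{n-j}.
\end{equation}
Then $c_n\neq0$ for all $n\geq1$.
\end{lem}

\begin{proof}
Put
$$
D_n=\sum_{j=0}^nc_j,\qquad G_n=\sum_{j=0}^n\rho^{\,n-j}c_j,\qquad H_n=|D_n|^2-(1-\alpha)\dE\bigl[|G_n|^2\bigr].
$$
Thus $D_n=D_{n-1}+c_n$ and $G_n=\rho G_{n-1}+c_n$, while \eqref{REC} becomes
\begin{equation}\label{REC2}
D_{n-1}-(1-\alpha)\dE[\rho G_{n-1}]=\frac n\gamma\,c_n.
\end{equation}
Expanding the squares and using \eqref{REC2} for the cross terms, we find
$$
H_n=|D_{n-1}|^2-(1-\alpha)\dE\bigl[|\rho G_{n-1}|^2\bigr]+\Big(\frac{2n}{\gamma}+\alpha\Big)|c_n|^2\geq H_{n-1}.
$$
Hence $H_n\geq H_0=\alpha>0$. If $c_n=0$, then \eqref{REC2} gives $D_n=(1-\alpha)\dE[G_n]$. By the Cauchy-Schwarz inequality, $|D_n|^2\leq(1-\alpha)^2\dE[|G_n|^2]$. This forces $H_n\leq0$, a contradiction.
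\end{proof}

\subsection{The case $\theta<0$}

The monotonicity of $H_n$ relies on $\gamma>0$, so negative values of $\theta$ require another method. Put $\beta=-\theta_\alpha\in(0,1)$. The condition $\theta\geq-\alpha^2$ then reads $\beta\leq\alpha$. Consider
$$
a(z)=\sin(\pi\beta)\bigl((1+z)^\alpha-1\bigr)^\beta,\qquad
b(z)=\frac{(1+z^\alpha e^{i\delta})^\beta-(1+z^\alpha e^{-i\delta})^\beta}{2i}.
$$
Both functions are holomorphic on $\dC\setminus(-\infty,0]$, real on $(0,\infty)$, and $O(1+|z|^{\alpha\beta})$.

\begin{lem}\label{L-TWO}
Let $-\alpha<\theta<0$ and $n\geq1$, and let $X_n$ have density $n(1+x)^{-n-1}$ on $(0,\infty)$. If $|\zeta|=1$ and $\zeta\neq1$, then
\begin{equation}\label{TWO}
-\frac{\pi(\theta)^{(n)}}{(n-1)!}\,(1-s^\alpha)^\beta\,Q_n(\zeta)=\zeta^{-n}\,\overline{\dE[a(sX_n)]}-\dE[b(sX_n)].
\end{equation}
\end{lem}

\begin{proof}
The function $g(\sigma)=(1-\sigma^\alpha)^\beta$ is holomorphic outside $(-\infty,0]\cup[1,\infty)$ and is $O(1+|\sigma|^{\alpha\beta})$. For $r>0$,
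$$
\im g(1+r+i0)=-a(r),\qquad\im g(-r+i0)=-b(r).
$$
Suppose first that $s\in(0,1)$. By \eqref{GF} and \eqref{SVAR}, $(\theta)^{(n)}g(s)Q_n(\zeta)=(-s)^ng^{(n)}(s)$. Since $n>\alpha\beta$, the contour in Cauchy's formula can be collapsed onto the two cuts, and
\begin{align*}
g^{(n)}(s)&=-\frac{n!}{\pi}\left(\int_0^\infty\frac{a(r)\,dr}{(1-s+r)^{n+1}}+\int_0^\infty\frac{b(r)\,dr}{(-s-r)^{n+1}}\right)\\
&=-\frac{(n-1)!}{\pi}\Bigl((1-s)^{-n}\dE[a((1-s)X_n)]-(-s)^{-n}\dE[b(sX_n)]\Bigr).
\end{align*}
As $s/(s-1)=1/\zeta$, the left-hand side of \eqref{TWO} equals $\zeta^{-n}\dE[a((1-s)X_n)]-\dE[b(sX_n)]$. This identity extends analytically to the strip $0<\re s<1$. On the line $\re s=1/2$ we have $1-s=\bar s$, which gives \eqref{TWO}.
\end{proof}

To compare the two terms of \eqref{TWO} for all $n$, we use the following pointwise inequality. The cosine will compensate for the variation of $\arg a$ along a ray. There is little room to spare: when $\beta=\alpha$, the ratio $b(z)/a(z)$ tends to $\alpha^{1-\alpha}$ as $z\to0$, and $1-\alpha^{1-\alpha}$ is only of order $(1-\alpha)^2$ for $\alpha$ near $1$.

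\begin{lem}\label{L-DOM}
If $0<\beta\leq\alpha<1$ and $\re z>0$, then
$$
|b(z)|<\cos(\beta\delta/4)\,|a(z)|.
$$
\end{lem}

\begin{proof}
\emph{Step 1: two auxiliary functions.} On $\dC\setminus(-\infty,0]$, let
\begin{align}
T(x)&=\frac{\Theta(1/x)}{\delta}=1-\frac{\Theta(x)}{\delta}=\frac1{2\delta}\int_{-\delta}^\delta\frac{d\psi}{1+x^\alpha e^{i\psi}},\label{DEFT}\\
V(x)&=(1+x)^\alpha-x^\alpha=\alpha\int_0^1(x+v)^{\alpha-1}dv.\label{DEFV}
\end{align}
They are positive on $(0,\infty)$ and tend to $1$ at the origin. As $x\to+\infty$,
\begin{equation}\label{TVINF}
T(x)\sim\frac{\sin\delta}{\delta}\,x^{-\alpha},\qquad V(x)\sim\alpha x^{\alpha-1}.
\end{equation}
Both have negative imaginary part when $\im x>0$. For $V$ this is clear from \eqref{DEFV}. For $T$ it follows from \eqref{DEFTHETA}, because
$$
|1+x^\alpha e^{-i\delta}|^2-|1+x^\alpha e^{i\delta}|^2=4\sin\delta\,\im(x^\alpha)>0.
$$
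We now use the exponential representation of complete Bernstein functions \cite[Theorems 6.2 and 6.10]{SSV12}, together with Stieltjes inversion. It states that if $f$ is holomorphic on $\dC\setminus(-\infty,0]$, is positive on $(0,\infty)$, maps the upper half-plane into itself and satisfies $f(0+)=1$, then
\begin{equation}\label{EXPREP}
\log f(x)=\frac1\pi\int_0^\infty\frac{x}{x+r}\,\arg f(-r+i0)\,\frac{dr}{r}.
\end{equation}
This applies to $1/T$ and $1/V$. For $r\neq1$, set
$$
p(r)=-\arg T(-r+i0),\qquad q(r)=-\arg V(-r+i0),\qquad\Delta(r)=q(r)-\frac\delta h\,p(r),
$$
where $p$ and $q$ take values in $[0,\pi]$. Since $\delta/h=(1-\alpha)/\alpha$, we obtain
\begin{equation}\label{DEFLAMBDA}
\Lambda(x):=\frac{1-\alpha}{\alpha}\log|T(x)|-\log|V(x)|=\frac1\pi\int_0^\infty\re\Big(\frac{x}{x+r}\Big)\Delta(r)\,\frac{dr}{r}.
\end{equation}
If $\re x>0$, then $0<\re(x/(x+r))<1$. In this half-plane we therefore have
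\begin{equation}\label{LAMBDAUB}
0<|T(x)|\leq1,\qquad\Lambda(x)\leq\frac1\pi\int_0^\infty\max(\Delta(r),0)\,\frac{dr}r.
\end{equation}

\emph{Step 2: reduction to $\beta=\alpha$.} By Euler's product for the sine,
$$
\ell(w)=\log\frac{w}{\sin w}=\sum_{k=1}^\infty\ell_kw^{2k},\qquad|w|<\pi,
$$
with $\ell_k>0$ for all $k$. Fix $z$ with $\re z>0$, and put $x=1/z$, $\Theta=\Theta(z)=\delta T(x)$ and
$$
S=\tfrac12\bigl(\log(1+z^\alpha e^{i\delta})+\log(1+z^\alpha e^{-i\delta})\bigr).
$$
Then $b(z)=e^{\beta S}\sin(\beta\Theta)$, and the same identity with exponent $1$ reads $z^\alpha\sin\delta=e^S\sin\Theta$. Hence
$$
|b(z)|=\beta\,|z^\alpha\sin\delta|^\beta\,|\Theta|^{1-\beta}\exp\bigl(\re(\beta\ell(\Theta)-\ell(\beta\Theta))\bigr).
$$
The power series $\beta\ell(w)-\ell(\beta w)$ has positive coefficients, and $|\Theta|\leq\delta$ by \eqref{LAMBDAUB}. We may thus bound the exponential by its value at $\Theta=\delta$, which gives
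$$
|b(z)|\leq\sin(\beta\delta)\,|z|^{\alpha\beta}\,|T(x)|^{1-\beta}.
$$
On the other hand,
\begin{equation}\label{AV}
a(z)=\sin(\pi\beta)\,z^{\alpha\beta}\,V(1/z)^\beta.
\end{equation}
It is therefore enough to show that $J(\beta)<0$, where
$$
J(\beta)=\log\frac{\sin(\beta\delta)}{\sin(\beta\pi)}-\log\cos\frac{\beta\delta}{4}+(1-\beta)\log|T(x)|-\beta\log|V(x)|.
$$
The first term equals $\log(1-\alpha)+\sum_k\ell_k(\pi^{2k}-\delta^{2k})\beta^{2k}$. Consequently $J$ is convex on $[0,\alpha]$, and $J(0)=\log(1-\alpha)+\log|T(x)|<0$. It remains to prove that $J(\alpha)<0$. For $w=\alpha\delta/4\leq\pi/16$, we have $-\log\cos w\leq w^2/(2\cos w)\leq\alpha^2(1-\alpha)^2/3$, and so
\begin{equation}\label{JALPHA}
J(\alpha)\leq\log\frac{\sin(\alpha\delta)}{\sin h}+\frac{\alpha^2(1-\alpha)^2}{3}+\alpha\Lambda(x).
\end{equation}

\emph{Step 3: boundary values.} Directly from \eqref{DEFV},
$$
q(r)=\Theta\Big(\frac r{1-r}\Big)\quad\text{for }r<1,\qquad q(r)=\delta\quad\text{for }r>1.
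$$
In \eqref{EXPREP} for $f=1/V$, the range $r>1$ contributes $(1-\alpha)\log(1+x)$. Letting $x\to+\infty$ and using \eqref{TVINF}, we get
\begin{equation}\label{INTQ}
\frac1\pi\int_0^1q(r)\,\frac{dr}r=\log\frac1\alpha.
\end{equation}
Next, let $r>1$ and $\omega=r^{-\alpha}<1$. By \eqref{DEFTHETA} and \eqref{DEFT},
$$
\delta\,T(-r+i0)=\frac{\log(1-\omega e^{-2ih})-\log(1-\omega)}{2i}
=\omega e^{-ih}\sin h\int_0^1\frac{dv}{1-\omega(1-v+ve^{-2ih})}.
$$
The last denominator has positive real part, and its imaginary part has the sign of $\sin2h$. Hence $p(r)\geq h$ if $\alpha\leq1/2$, and $p(r)\leq h$ if $\alpha\geq1/2$. In other words, for $r>1$,
\begin{equation}\label{SIGN}
\Delta(r)\leq0\quad\text{if }\alpha\leq1/2,\qquad\Delta(r)\geq0\quad\text{if }\alpha\geq1/2.
\end{equation}

\emph{Step 4: the case $\alpha\geq1/2$.} Here $\delta\leq\pi/2\leq h$. We claim that $\Delta(r)\geq0$ for $r<1$ as well. Put $R=r^\alpha$ and $v=q(r)/\delta\in(0,1)$. The claim is that $p(r)\leq hv$. The integral in \eqref{DEFT} shows that $p(r)\leq\arcsin R<\pi/2$, so we may assume that $hv<\pi/2$. Since $r^{2\alpha}+(1-r)^{2\alpha}\leq1$,
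$$
\tan p(r)\leq\frac{R}{\sqrt{1-R^2}}\leq\Big(\frac r{1-r}\Big)^\alpha=\frac{\sin(\delta v)}{\sin(\delta(1-v))},
$$
where the equality is the law of sines applied to $q(r)=\arg(1+(r/(1-r))^\alpha e^{i\delta})$.

For fixed $v\leq1/2$, the last ratio is nondecreasing in $\delta$, because $w\cot w$ decreases on $(0,\pi)$. It is then at most $\tan(\pi v/2)\leq\tan(hv)$. For $v\geq1/2$, we have $\delta v\leq hv<\pi/2$ and $\pi/2-hv\leq\delta(1-v)\leq\pi/2$. Thus $\sin(\delta v)\leq\sin(hv)$ and $\sin(\delta(1-v))\geq\cos(hv)$, and the ratio is again at most $\tan(hv)$. This proves the claim.

So $\Delta\geq0$ on $(0,\infty)$. By \eqref{DEFLAMBDA}, monotone convergence and \eqref{TVINF},
$$
\Lambda(x)\leq\Lambda(+\infty)=-\frac{1-\alpha}{\alpha}\,\ell(\delta)-\log\alpha.
$$
As $\sin h=\sin\delta$, the first term in \eqref{JALPHA} is $\log\alpha+\ell(\delta)-\ell(\alpha\delta)$. Therefore
$$
J(\alpha)\leq(1-\alpha)\log\alpha+\alpha\ell(\delta)-\ell(\alpha\delta)+\frac{(1-\alpha)^2}{3}.
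$$
For $k\geq1$ we have $\alpha-\alpha^{2k}\leq(2k-1)\alpha(1-\alpha)\leq(2k-1)/4$ and $\delta^{2k}\leq4(1-\alpha)^2(\pi/2)^{2k}$. Since $w\ell'(w)=1-w\cot w$, it follows that
$$
\alpha\ell(\delta)-\ell(\alpha\delta)\leq(1-\alpha)^2\sum_{k=1}^\infty(2k-1)\ell_k\Big(\frac\pi2\Big)^{2k}=(1-\alpha)^2\Big(1-\log\frac\pi2\Big).
$$
Using $\log\alpha\leq\alpha-1$, we conclude that $J(\alpha)\leq(1-\alpha)^2\bigl(1/3-\log(\pi/2)\bigr)<0$.

\emph{Step 5: the case $\alpha<1/2$.} By \eqref{SIGN}, only $r<1$ contributes to \eqref{LAMBDAUB}, and we need a lower bound for $p$ on this interval. With $R=r^\alpha$,
$$
\Theta(-r+i0)=\frac{\log(1-R)-\log(1-Re^{2ih})}{2i}.
$$
The real part of this number belongs to $[0,\pi/4]$, and its imaginary part is
$$
Y=\frac12\log\frac{|1-Re^{2ih}|}{1-R}.
$$
Hence $p(r)<\pi/2$ and $\tan p(r)\geq Y/\delta$ by \eqref{DEFT}. Both $Y$ and $\Theta(r)$ vanish at $R=0$, and
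$$
\frac{dY}{dR}=\frac{(1+R)\sin^2h}{(1-R)\,|1-Re^{2ih}|^2},\qquad\frac{d\Theta(r)}{dR}=\frac{\sin h}{|1-Re^{ih}|^2}.
$$
Put $w=(1-R)/(1+R)\in(0,1)$ and $\lambda=\cos^2(h/2)$. The quotient of these derivatives is
$$
\sin h\;\frac{\lambda w^2+1-\lambda}{w(w^2\cos^2h+\sin^2h)}.
$$
It is at least $\lambda\sin h$. Indeed, since $w^3\leq w^2$ and $\sin^2h=4\lambda(1-\lambda)$,
\begin{align*}
\lambda w^2+1-\lambda-\lambda w(w^2\cos^2h+\sin^2h)&\geq1-\lambda-\lambda w(1-w)\sin^2h\\
&\geq(1-\lambda)(1-\lambda^2)\geq0.
\end{align*}
Thus $Y\geq\lambda\,\Theta(r)\sin h=2\lambda^2\,\Theta(r)\tan(h/2)$. As $\Theta(r)\leq\Theta(1)=\delta/2$, the convexity of the tangent gives
$$
\tan p(r)\geq\frac{2\lambda^2\Theta(r)}{\delta}\tan\frac h2\geq\tan\Big(\frac h\delta\,\lambda^2\,\Theta(r)\Big).
$$
This means that $\Delta(r)\leq q(r)-\lambda^2\Theta(r)$.

We next observe that $\lambda^2\geq1-3\alpha/2$. The function $\cos^4(\pi\alpha/2)-1+3\alpha/2$ takes the values $0$, $1/16$, $0$ at $\alpha=0$, $1/3$, $1/2$. It is concave on $[0,1/3]$, and it is convex on $[1/3,1/2]$ with derivative $(3-\pi)/2<0$ at $1/2$. So it is nonnegative on $[0,1/2]$, and for $r<1$,
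\begin{equation}\label{DELTAUB}
\Delta(r)\leq\frac{3\alpha}{2}\,q(r)+\Big(1-\frac{3\alpha}2\Big)\bigl(q(r)-\Theta(r)\bigr).
\end{equation}
For all $r>0$,
$$
r\,\Theta'(r)=\frac{\alpha R\sin h}{|1-Re^{ih}|^2}\leq\frac\alpha2\cot\frac h2\leq\frac1\pi.
$$
Hence $0\leq q(r)-\Theta(r)\leq-\pi^{-1}\log(1-r)$ on $(0,1)$. We insert \eqref{DELTAUB} into \eqref{LAMBDAUB}, and use \eqref{INTQ} together with $-\int_0^1\log(1-r)\,dr/r=\pi^2/6$. Maximizing over $\alpha$, we obtain
\begin{equation}\label{LAMBDASMALL}
\Lambda(x)\leq\frac{3\alpha}{2}\log\frac1\alpha+\frac16\Big(1-\frac{3\alpha}2\Big)\leq\frac16+\frac32e^{-7/6}<0.64.
\end{equation}

Finally, since $\alpha\delta=(1-\alpha)h$, the first term in \eqref{JALPHA} is
$$
\log(1-\alpha)+\ell(h)-\ell((1-\alpha)h)=\log(1-\alpha)+\alpha^2\sum_{k=1}^\infty\ell_k\pi^{2k}\alpha^{2k-2}\bigl(1-(1-\alpha)^{2k}\bigr).
$$
The last sum increases with $\alpha$ and equals $2\log2$ at $\alpha=1/2$. The function $\alpha^{-1}\log(1-\alpha)+2\alpha\log2$ is concave, with derivative $6\log2-4>0$ at $1/2$. On $(0,1/2]$ it is therefore bounded by its value $-\log2$ at $1/2$. Consequently, the first term in \eqref{JALPHA} is at most $-\alpha\log2$. Since $\alpha(1-\alpha)^2/3\leq4/81<0.05$, we deduce from \eqref{JALPHA} and \eqref{LAMBDASMALL} that
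$$
J(\alpha)<\alpha\,(-\log2+0.05+0.64)<0.\qedhere
$$
\end{proof}

\section{Proof of Theorem \ref{T-LY}}\label{sec3}

We prove that (ii) implies (i). The converse follows from the last assertion of Theorem \ref{T-AS}, whose proof is independent of this section. Since $P_n(1)=1$, statement (i) means that $Q_n(\zeta)\neq0$ whenever $0<|\zeta|\leq1$ and $\zeta\neq1$.

If $\theta=0$, then \eqref{THETA0} gives $|\zeta^nQ_n(\zeta)|\geq1$ for all such $\zeta$.

If $\theta>0$, put $c_0=1$ and $c_n=(\theta)^{(n)}\zeta^nQ_n(\zeta)/n!$. By \eqref{GF},
$$
\sum_{n=0}^\infty c_nz^n=\bigl(1-u\varphi(\zeta z)\bigr)^{-\theta_\alpha}.
$$
Taking the logarithmic derivative and using Lemma \ref{L-LOG}, we see that $(c_n)$ satisfies \eqref{REC} with $\gamma=\theta_\alpha$. Lemma \ref{L-FORM} shows that $Q_n(\zeta)\neq0$.

Suppose now that $-\alpha^2\leq\theta<0$, so that $0<\beta\leq\alpha$. We first exclude zeros on the curve. Let $|\zeta|=1$ and $\zeta\neq1$, so that $\re s=1/2$. By \eqref{DEFV}, for every $r>0$ the argument of $V(1/(sr))$ lies between $0$ and $(1-\alpha)\arg s$. It follows from \eqref{AV} that $\arg a(sr)$ stays in a fixed interval of length at most $\beta\delta/2$. Projecting onto the bisector of this angle and applying Lemma \ref{L-DOM}, we get
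$$
\bigl|\dE[a(sX_n)]\bigr|\geq\cos(\beta\delta/4)\,\dE\bigl[|a(sX_n)|\bigr]>\dE\bigl[|b(sX_n)|\bigr]\geq\bigl|\dE[b(sX_n)]\bigr|.
$$
By Lemma \ref{L-TWO}, $Q_n(\zeta)\neq0$.

Thus $P_n$ has no zero on $\cC_\alpha$ for any $\theta\in[-\alpha^2,0]$. On this interval, $P_n$ has degree exactly $n$ and its coefficients depend continuously on $\theta$. The number of its zeros inside $\cC_\alpha$, counted with multiplicity, is therefore constant. This number is $n$ at $\theta=0$, and (i) follows. \qed

\section{Proof of Theorem \ref{T-AS}}\label{sec4}

Let $\zeta=e^w$, where $w$ belongs to the rectangle
$$
U=\{w:\ |\re w|\leq1/2,\ \ \eta/2\leq\im w\leq2\pi-\eta/2\}.
$$
Write $1-u\varphi(z)=(1-z/\zeta)N(z,\zeta)$, with
$$
N(z,\zeta)=\frac{\zeta}{\varphi(\zeta)}\,\frac{\varphi(\zeta)-\varphi(z)}{\zeta-z}.
$$
Since $\varphi$ is injective, $N$ is holomorphic and does not vanish for $z,\zeta\in\dC\setminus[1,\infty)$. We define its powers by continuation from $N(0,\zeta)=1$. For $w\in U$, the point $\varphi(\zeta)$ stays in a compact subset of $\varphi(\dC\setminus[1,\infty))$. Hence $N$ and $1/N$ are uniformly bounded for $|z|\leq3$, up to the cut. Moreover, uniformly in $w\in U$,
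$$
N(z,\zeta)=N(\zeta,\zeta)+O(|z-\zeta|)\ \text{ near }\zeta,\qquad N(z,\zeta)=N(1,\zeta)+O(|1-z|^\alpha)\ \text{ near }1.
$$

The right-hand side of \eqref{GFD} equals
$$
u\,(1-z)^{\alpha-1}(1-z/\zeta)^{-\theta_\alpha-1}N(z,\zeta)^{-\theta_\alpha-1}.
$$
It is holomorphic outside the two radial cuts starting at $1$ and at $\zeta$, which are separated by an angle of at least $\eta/2$. We extract the coefficient of $z^{n-1}$ along the contour formed by the circle $|z|=3$ and two Hankel loops at distance $1/n$ from the cuts. The circle contributes $O(3^{-n})$. The loops are evaluated by the standard estimates of singularity analysis \cite[Sections VI.2, VI.3 and VI.5]{FS09}, which are uniform in $w$ because the bounds above are. We obtain, uniformly on $U$,
\begin{equation}\label{DARBOUX}
\frac{(\theta+1)^{(n-1)}}{(n-1)!}\,Q_n(\zeta)=A(\zeta)\,n^{\theta_\alpha}\zeta^{-n}(1+o(1))+B(\zeta)\,n^{-\alpha}(1+o(1)),
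\end{equation}
where
$$
A(\zeta)=\frac{u\,\zeta\,(1-\zeta)^{\alpha-1}N(\zeta,\zeta)^{-\theta_\alpha-1}}{\Gamma(\theta_\alpha+1)},\qquad
B(\zeta)=\frac{u\,(1-1/\zeta)^{-\theta_\alpha-1}N(1,\zeta)^{-\theta_\alpha-1}}{\Gamma(1-\alpha)}.
$$
As functions of $w$, both $A$ and $B$ are holomorphic and nonzero in a neighbourhood of $U$. We may thus write $-A/B=e^{\chi(w)}$ with $\chi$ holomorphic. For $\eta\leq2\pi k/n\leq2\pi-\eta$, put
$$
w_{n,k}=\frac1n\Bigl(2\pi ik+(\theta_\alpha+\alpha)\log n+\chi(2\pi ik/n)\Bigr).
$$
At $w=w_{n,k}+\xi/n$, the right-hand side of \eqref{DARBOUX} divided by $B(\zeta)n^{-\alpha}$ equals $1-e^{-\xi}+o(1)$, uniformly in $k$ and in $|\xi|\leq1$. By Rouch\'e's theorem, $Q_n$ has a zero
$$
\zeta_{n,k}=\exp\bigl(w_{n,k}+o(1/n)\bigr).
$$
These zeros are distinct, because $\im(w_{n,k+1}-w_{n,k})=2\pi/n+O(n^{-2})$. So are their images under $1/\varphi$. This proves \eqref{ZNK}.

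If $\theta_\alpha=-\alpha$, we use $N(\zeta,\zeta)=\alpha u\zeta(1-\zeta)^{\alpha-1}$ and $(1-1/\zeta)N(1,\zeta)=1-u=-u(1-\zeta)^\alpha$. They give $|A/B|=\alpha^{\alpha-1}$ on the unit circle, and hence $n\log|\zeta_{n,k}|\to(1-\alpha)\log(1/\alpha)$.

We have located $n(1-\eta/\pi)+O(1)$ of the $n$ zeros of $P_n$. Since $\eta$ is arbitrary, \eqref{ZNK} implies the convergence of the empirical distribution. If $\theta<-\alpha^2$, then $|\zeta_{n,k}|<1$ for all these $k$ once $n$ is large, so the corresponding zeros lie strictly outside $\cC_\alpha$. Letting $\eta\to0$ gives the last assertion. \qed

\section{Proof of Theorem \ref{T-ML}}\label{sec5}

Let $Z_n$ have the Gamma distribution with shape $n+\theta$ and unit scale. The mixture formula of \cite[Section 2.2]{BF25} states that
\begin{equation}\label{MIX}
P_n\Big(\frac1{1-w}\Big)=\Gamma(\theta+1)\,(1-w)^{\theta_\alpha}\,\dE\bigl[\cE(wZ_n^\alpha)\bigr],\qquad0<w<1.
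\end{equation}
It can also be read off from \eqref{GFD} by expanding in powers of $w=1-1/u$. The entire function $\cE$ has order $1/\alpha$ and type $1$, so \eqref{MIX} extends analytically to $|w|<1$.

Let $\re y>0$ and take $\zeta=1-y/n$, that is, $w=(y/n)^\alpha$. We have $Z_n/n\to1$ in probability, and $\dE[\exp(cZ_n/n)]\to e^c$ for every $c>0$. Therefore
$$
\lim_{n\to\infty}Q_n(1-y/n)=\Gamma(\theta+1)\,\cE(y^\alpha),
$$
uniformly on compact subsets of $\{\re y>0\}$. On such a subset, $0<|1-y/n|<1$ for large $n$. If $\theta\geq-\alpha^2$, the functions on the left have no zero there by Theorem \ref{T-LY}. The limit is positive for $y>0$, so by Hurwitz's theorem it has no zero in $\{\re y>0\}$. This is the first assertion.

For the second one we use the classical expansion of Wright \cite{Wri40}; see also \cite{GG18}. As $y\to\infty$ with $|\arg y-\pi/2|\leq\pi/4$,
\begin{equation}\label{WRIGHT}
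y^\theta\cE(y^\alpha)=A_0\,y^{\theta_\alpha}e^y(1+o(1))+B_0\,y^{-\alpha}(1+o(1)),
\end{equation}
where $A_0=\alpha^{-\theta_\alpha-1}/\Gamma(\theta_\alpha+1)$ and $B_0=e^{i\pi(\theta_\alpha+1)}/\Gamma(1-\alpha)$. The two terms come from the singularities at $1$ and $0$ of the Laplace transform $\sigma^{\alpha-1}(\sigma^\alpha-1)^{-\theta_\alpha-1}$. For $k\geq1$, put
$$
y_k=2\pi ik-(\theta_\alpha+\alpha)\log(2\pi ik)+\log(-B_0/A_0).
$$
At $y=y_k+\xi$, the right-hand side of \eqref{WRIGHT} divided by $B_0y^{-\alpha}$ tends to $1-e^\xi$ as $k\to\infty$, uniformly in $|\xi|\leq1$. By Rouch\'e's theorem, $\cE(y^\alpha)$ has a zero $y_k+o(1)$ for every large $k$. If $\theta<-\alpha^2$, then $\re y_k\to+\infty$, which gives infinitely many zeros of $\cE$ in the sector $|\arg z|<\pi\alpha/2$. \qed

\section{Concluding remarks}\label{sec6}

For $\alpha\in(0,1)$, the Feng-Hoppe function $L_\alpha$ determines a region in which no $m_n$ vanishes, precisely when $\theta\geq-\alpha^2$. This result has two classical readings. By \eqref{GF} and \eqref{SVAR}, it says that for $\gamma>-1$ and $\gamma\neq0$, all the derivatives of any local branch of $(s^\alpha-1)^{-\gamma}$ are free of zeros in $\{\re s\geq1/2,\ s\neq1\}$ if and only if $\gamma\geq-\alpha$. The line $\re s=1/2$ is equidistant from the two singularities, as in P\'olya's theorem on the limit points of the zeros of successive derivatives \cite{Pol22}. Also, \eqref{GF} identifies the $P_n$ as generalized Faber polynomials of the compact set bounded by $\cC_\alpha$. The zeros of the Faber polynomials of a convex set lie in that set \cite{KP67}, but here the corner at $1$ rules out convexity.

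We have not determined the first $n$ for which a zero reaches $\cC_\alpha$ when $\theta$ is slightly below $-\alpha^2$. The margin $(1-\alpha)\log(1/\alpha)/n$ in Theorem \ref{T-AS} suggests that this value is exponentially large in $1/|\theta+\alpha^2|$. A proof would require estimates that are uniform up to the corner.

Finally, Lemma \ref{L-FORM} uses nothing about the Sibuya distribution beyond the representation \eqref{LOGDER}. It would be interesting to know which other inter-arrival laws admit such a representation, since each of them would yield a zero-free region for the corresponding pinning model at every size.

\end{document}
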